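# THE INCOMPATIBILITY GRADIENT BY TANGENCY IN PROBABILISTIC DEPENDENCY GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a simpler proof of the score-function formula for the gradient of incompatibility in probabilistic dependency graphs (PDGs). The existing proof differentiates a parameter-dependent statistic and then shows, marginal by marginal, that the resulting term has mean zero. Our proof never differentiates the statistic. Freezing it changes the objective by a sum of relative entropies, which is minimized at the current distribution and so contributes no gradient. The argument needs no additional hypotheses. A similar cancellation replaces the Taylor-expansion analysis of the plug-in estimator and gives an explicit bias bound that is uniform over all logit parameters.

## 1 INTRODUCTION

Probabilistic beliefs gathered from different sources seldom fit a single joint distribution. A PDG (Richardson & Halpern, 2021) records such beliefs and assigns each candidate joint an *incompatibility* with them. The least attainable value is the PDG's *inconsistency*. Convex programming finds this value efficiently when treewidth is bounded (Richardson et al., 2023). For larger models, Anonymous (2026) run stochastic gradient descent over a parameterized Bayesian network (BN). Their method rests on their Theorem 1, which writes the incompatibility gradient as an expectation over samples.

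The issue in that theorem is that incompatibility has the form $\mathbb E_{\mu_\theta}[l]$, where both the distribution $\mu_\theta$ and the statistic $l$ depend on $\theta$. The theorem says that the second dependence can be ignored. Its existing proof calculates the contribution of this dependence and checks that it cancels.

One observation makes the calculation unnecessary. **The error made by freezing $l$ is itself an incompatibility: that of the PDG whose beliefs are the current candidate's own conditionals.** The candidate agrees perfectly with those beliefs. It therefore minimizes the error, and the error has derivative zero.

## 2 RELATED WORK

The proof of Anonymous (2026, Appendix D.1) follows the usual derivation of score-function gradients in variational inference (Williams, 1992; Ranganath et al., 2014). Chu et al. (2019) organize such gradients through influence functions, and find the influence function of relative entropy by direct differentiation.

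The tangency principle that we use is classical. It identifies proper scoring rules with supergradients of entropies (McCarthy, 1956; Savage, 1971), and it underlies the lower-bound view of EM (Neal & Hinton, 1998). The closest treatment is that of Dawid et al. (2012, §§2 and 4.2), who work with concave homogeneous extensions and include sums of conditional log scores. Our contribution is to apply the principle directly to PDG incompatibility, where it takes one identity and none of that theory.

Our bias bound is a gradient analogue of the bound for plug-in entropy in Paninski (2003). The shifted binomial counts in its proof are a standard device in entropy estimation (see, e.g., Hashino & Tsukuda, 2026).

## 3 PRELIMINARIES

**Probabilities and variables.** Let $\mathcal X$ be a finite set of variables, each with finitely many values. For $U\subseteq\mathcal X$, the set of joint values of $U$ is $\mathcal VU$, and $z_U$ is the restriction of $z\in\mathcal{VX}$ to $U$. Joint distributions form the simplex $\Delta\mathcal{VX}$. Interiors and derivatives are taken within its affine hull, so its interior points are the strictly positive distributions.

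Relative entropy is $\boldsymbol D(p\,\|\,q)=\mathbb E_p[\log(p/q)]$. It is zero when $p=q$. It is always nonnegative, since $\mathbb E_p[\log(p/q)]\ge\mathbb E_p[1-q/p]\ge0$.

**Graphical models.** Only the observational part of a PDG enters the theorem.

**Definition 1.** The observational part of a *PDG* $\mathcal M$ is a finite set $\mathcal A$ of arcs $S\xrightarrow{a}T$, with $S,T\subseteq\mathcal X$. Each arc carries a conditional distribution $\mathbb P_a(T\mid S)$, called a belief, and a confidence $\beta_a\ge0$.

**Definition 2.** The *incompatibility* of $\nu\in\Delta\mathcal{VX}$ with $\mathcal M$ is

$$\mathrm{Inc}_{\mathcal M}(\nu)\doteq\sum_{S\xrightarrow{a}T\in\mathcal A}\beta_a\,\boldsymbol D\big(\nu(S,T)\,\big\|\,\mathbb P_a(T\mid S)\,\nu(S)\big)=\sum_{S\xrightarrow{a}T\in\mathcal A}\beta_a\mathop{\mathbb E}_{z\sim\nu}\left[\log\frac{\nu(z_T\mid z_S)}{\mathbb P_a(z_T\mid z_S)}\right].$$

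As in Anonymous (2026, §4.3), beliefs are strictly positive and confidences are finite. On the interior of the simplex, the last expression is a finite combination of coordinates and logarithms of positive ratios, so it is smooth.

## 4 METHODOLOGY

We first specify the candidate distributions, then state the gradient formula and its consequences for estimation. Appendix A contains the complete proofs.

### 4.1 PARAMETERIZED CANDIDATES

Let $\theta\mapsto\mu_\theta$ be any differentiable map from $\Theta\subseteq\mathbb R^d$ to the strictly positive distributions on $\mathcal{VX}$. This includes every parameterized BN covered by the original theorem. We write $\nabla$ for $\nabla_\theta$.

The main example is a *logit-parameterized* BN. Here $\mu_\theta(z)=\prod_{X\to Y}\mu_\theta(z_Y\mid z_X)$, with one factor for each node $Y$ and its parent set $X$. Each row $\mu_\theta(\cdot\mid x)$ is the softmax of its own parameters $(\theta_{y|x})_{y\in\mathcal VY}$.

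### 4.2 THE INCOMPATIBILITY GRADIENT AND ITS ESTIMATION

**Theorem 1** (Anonymous, 2026)**.** *At every $\theta$,*

$$\nabla\mathrm{Inc}_{\mathcal M}(\mu_\theta)=\mathop{\mathbb E}_{z\sim\mu_\theta}\big[l(z)\,\nabla\log\mu_\theta(z)\big],\qquad\textit{where}\qquad l(z)\doteq\sum_{S\xrightarrow{a}T\in\mathcal A}\beta_a\log\frac{\mu_\theta(z_T\mid z_S)}{\mathbb P_a(z_T\mid z_S)}.$$

Geometrically, the linear function $\nu\mapsto\mathbb E_\nu[l]$ lies below $\mathrm{Inc}_{\mathcal M}$ and touches it at $\mu_\theta$. It is therefore the tangent there.

**Corollary 2** (Anonymous, 2026)**.** *In a logit-parameterized BN, each logit of each factor $X\to Y$ satisfies*

$$\frac{\partial\,\mathrm{Inc}_{\mathcal M}(\mu_\theta)}{\partial\theta_{y|x}}=\mathop{\mathbb E}_{z\sim\mu_\theta}\big[\mathbf 1_{z_X=x}\,\big(\mathbf 1_{z_Y=y}-\mu_\theta(y\mid x)\big)\,l(z)\big].$$

**Plug-in estimator.** Draw $z^{(1)},\dots,z^{(N)}$ independently from $\mu_\theta$, and let $\hat c(u)$ count the samples that agree with a partial assignment $u$. Form $\hat l$ from $l$ by replacing each $\mu_\theta(t\mid s)$ with $\hat\mu(t\mid s)\doteq\hat c(s,t)/\hat c(s)$. Both counts are positive at sampled points, so we may define

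$$\hat g\doteq\frac1N\sum_{i=1}^N\hat l(z^{(i)})\,\nabla\log\mu_\theta(z^{(i)}).$$

Anonymous (2026, Lemma 1) show that its bias is $O(N^{-1})$ at each fixed $\theta$. The following statement makes the constant explicit.

**Lemma 1** (Explicit plug-in bias)**.** *Let $G_\theta\doteq\max_z\|\nabla\log\mu_\theta(z)\|$, in the Euclidean norm. For every $N\ge1$,*

$$\big\|\mathbb E[\hat g]-\nabla\mathrm{Inc}_{\mathcal M}(\mu_\theta)\big\|\le\frac{G_\theta}{N}\sum_{S\xrightarrow{a}T\in\mathcal A}\beta_a\,|\mathcal VS|\,\big(|\mathcal VT|-1\big).$$

*In a logit-parameterized BN, $G_\theta\le\sqrt{2|\mathcal X|}$ for all $\theta$.*

## 5 COMPARISON OF PROOFS

**The gradient formula.** The earlier proof of Theorem 1 has four steps:

1. Apply the product rule, which creates the extra term $\mathbb E[\nabla l]$.
2. Expand $\nabla l$ into two marginal scores for each arc.
3. Reduce the expectation of each score to a sum over its marginal.
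4. Differentiate the normalization of that marginal to show that the sum is zero.

That proof is already short, so the gain lies mainly in removing calculation. We replace all four steps with one subtraction and the fact that a derivative vanishes at an interior minimum. The only inequality used is $\boldsymbol D\ge0$, proved in one line in Section 3. We compute no derivative of a marginal, of a conditional, or of $l$.

**The bias bound.** The earlier proof bounds a functional on the whole simplex, expands it to second order near $\mu_\theta$, and extends the remainder estimate globally. Its constant is unspecified and depends on $\theta$. Ours cancels the beliefs and bounds the remaining log ratio using two binomial expectations. For logits, the resulting constant depends on neither $\theta$ nor the belief tables.

## 6 CONCLUSION

The incompatibility gradient formula follows from the fact that a distribution is perfectly compatible with its own conditionals. Cancelling the beliefs also shows that the plug-in bias is uniformly $O(N^{-1})$ for logit-parameterized BNs, however small their probabilities become. The bias bound concerns the unclipped, uncentered plug-in estimator. We have not analyzed its centered or Rao–Blackwellized variants.

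## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

Sections 3 and 4.1 list all assumptions. The proofs use no result from the cited papers, and no claim depends on an experiment.

## A GRADIENT AND ESTIMATOR PROOFS

### A.1 THE GRADIENT FORMULA

*Proof of Theorem 1.* Fix $\theta$, and with it the function $l$. For any strictly positive $\nu$, the beliefs $\mathbb P_a$ cancel in the difference

$$\mathrm{Inc}_{\mathcal M}(\nu)-\mathbb E_\nu[l]=\sum_{S\xrightarrow{a}T\in\mathcal A}\beta_a\,\boldsymbol D\big(\nu(S,T)\,\big\|\,\mu_\theta(T\mid S)\,\nu(S)\big).$$

This smooth function of $\nu$ is nonnegative and equals zero at the interior point $\nu=\mu_\theta$, so its derivative vanishes there. Thus $\mathrm{Inc}_{\mathcal M}$ has the same derivative at $\mu_\theta$ as the linear function $\nu\mapsto\sum_z l(z)\,\nu(z)$, and the chain rule gives

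$$\nabla\mathrm{Inc}_{\mathcal M}(\mu_\theta)=\sum_z l(z)\,\nabla\mu_\theta(z)=\mathop{\mathbb E}_{z\sim\mu_\theta}\big[l(z)\,\nabla\log\mu_\theta(z)\big].\qquad\square$$

### A.2 LOGIT GRADIENT AND EXPLICIT BIAS

*Proof of Corollary 2.* The logit $\theta_{y|x}$ appears in $\log\mu_\theta(z)$ only when $z_X=x$, and then only through the term $\theta_{z_Y|x}-\log\sum_{y'}\exp\theta_{y'|x}$. Hence

$$\frac{\partial\log\mu_\theta(z)}{\partial\theta_{y|x}}=\mathbf 1_{z_X=x}\big(\mathbf 1_{z_Y=y}-\mu_\theta(y\mid x)\big),\tag{1}$$

and Theorem 1 gives the claim. $\square$

*Proof of Lemma 1.* We use one binomial fact. If $C\sim1+\mathrm{Bin}(m-1,p)$, with $m\ge1$ and $0<p\le1$, then $\frac mj\binom{m-1}{j-1}=\binom mj$ gives

$$\mathbb E\Big[\frac{mp}{C}\Big]=\sum_{j=1}^m\binom mj p^j(1-p)^{m-j}\le1.\tag{2}$$

Write $\mu=\mu_\theta$. The $N$ summands of $\hat g$ have the same expectation, and the beliefs cancel in $\hat l-l$. By Theorem 1,

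$$\mathbb E[\hat g]-\nabla\mathrm{Inc}_{\mathcal M}(\mu_\theta)=\sum_{a\in\mathcal A}\beta_a\sum_z\mu(z)\,b_a(z)\,\nabla\log\mu_\theta(z),\tag{3}$$

where, for an arc $S\xrightarrow{a}T$,

$$b_a(z)\doteq\mathbb E\left[\log\frac{\hat\mu(z_T\mid z_S)}{\mu(z_T\mid z_S)}\;\middle|\;z^{(1)}=z\right].$$

Fix $a$ and $z$, put $s=z_S$, $t=z_T$ and $q=\mu(t\mid s)$, and condition on $z^{(1)}=z$. Then $\hat c(s)\sim1+\mathrm{Bin}(N-1,\mu(s))$. Given also $\hat c(s)=m$, we have $\hat c(s,t)\sim1+\mathrm{Bin}(m-1,q)$. The ratio $r=\hat c(s,t)/(mq)$ inside the logarithm therefore satisfies

$$\mathbb E[r\mid m]=1+\frac{1-q}{mq},\qquad\mathbb E[1/r\mid m]\le1,$$

the latter by (2). Since $1-1/r\le\log r\le r-1$, it follows that $0\le\mathbb E[\log r\mid m]\le(1-q)/(mq)$. Averaging over $m$ and applying (2) to $\hat c(s)$ yields

$$0\le b_a(z)\le\frac{1-\mu(t\mid s)}{N\,\mu(s,t)}.$$

Grouping the assignments $z$ by $(s,t)$, we obtain

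$$\sum_z\mu(z)\,|b_a(z)|\le\frac1N\sum_{(s,t):\,\mu(s,t)>0}\big(1-\mu(t\mid s)\big)\le\frac{|\mathcal VS|\,(|\mathcal VT|-1)}{N}.$$

The triangle inequality in (3) now proves the bias bound.

For logits, (1) shows that $\nabla\log\mu_\theta(z)$ has at most one nonzero row for each BN factor. That row has the form $e_y-p$, where $e_y$ is a standard basis vector and $p$ is a probability vector. Its squared norm is $1-2p_y+\|p\|^2\le2$. There are at most $|\mathcal X|$ factors, so $G_\theta^2\le2|\mathcal X|$. $\square$
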